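\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\def\A{\mathcal{A}}
\def\D{\mathcal{D}}
\def\HH{\mathcal{H}}
\def\Sig{\mathcal{S}}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\re{\operatorname{Re}}

\begin{document}
\title{A Square-Root Barrier for All Fixed Convex Regularizers in Recovering Damped Spectrally Sparse Signals from Random Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Mansour, and Wakin bounded the number of random samples from which nuclear norm minimization recovers a superposition of $K$ damped sinusoids of length $M$ in $N$ channels. We determine how far this can be improved by \emph{any} convex regularizer that is fixed before the samples are drawn. The samples are noiseless and uniformly random, the damping ratios are unknown in a fixed interval $[e^{-\Lambda},1]$, and the goal is exact recovery of the data matrix. For $C\log\log M\le K\le M^{1/2-\varepsilon}$ and $N$ at most polynomial in $M$, the best regularizer needs, in the worst case, $\Theta(K\sqrt{M\Lambda}\log M)$ samples per channel. In contrast, $O(K^2\log M)$ samples per channel determine the signal. A lower bound of order $\min\{M,K\sqrt{M\Lambda}\}$ holds for every $K\le N$ even with equispaced frequencies and incoherent mode shapes. In one channel, every norm fails with high probability on a randomly damped and modulated signal when given $o(\sqrt M)$ samples. For one sinusoid in one channel, we find the exact limit of the optimal success probability.

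\medskip\noindent\textbf{Keywords:} Spectral estimation, damped sinusoids, convex regularization, atomic norm, lower bounds.
\end{abstract}

\section{Introduction}

We study the recovery of a superposition of $K$ damped complex sinusoids from a random subset of its $M$ uniform samples, in one or several channels. Without damping, convex optimization handles this task well. For separated frequencies and random phases, atomic norm minimization (ANM) needs only $K$ samples up to logarithmic factors~\cite{tang}.

Li, Mansour, and Wakin~\cite{lmw} treated damped signals by nuclear norm minimization (NNM), and expressed the sample complexity through the spectral parameters. If the smallest damping ratio is $e^{-\Lambda}$ with $\Lambda\le1$, their bound asks for at least a constant times $KM\Lambda\log^4(MN)$ samples in each of the $N$ channels. It is linear in the total decay $M\Lambda$, and for fixed damping it eventually exceeds the length of the record. One might hope that weights, Hankel structure, or a suitable atomic norm would make the effect of damping disappear.

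We show that no fixed convex regularizer achieves this. For fixed $\Lambda$, for $C\log\log M\le K\le M^{1/2-\varepsilon}$, and for $N$ at most polynomial in $M$, the optimal worst-case number of samples per channel has order
\[
K\sqrt{M\Lambda}\,\log M .
\]
Our main contribution is the lower bound, including its logarithm. It assumes neither symmetry nor computational tractability of the regularizer. A tapered Hankel NNM shows that it is tight up to a constant. The obstacle is convexity, since $O(K^2\log(MN))$ samples per channel determine the signal whatever the damping.

Three further results describe the barrier. It persists, without the logarithm, when the frequencies and mode shapes are of the kind most favorable to the bound in~\cite{lmw}. In one channel and for norms, it applies to typical signals as well as to the worst one. For a single sinusoid in one channel, the success probability of the best regularizer has an explicit limit.

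All results concern exact recovery of the data from noiseless samples. The lower bounds do not cover methods that adapt the regularizer to the observations. Nor do they exclude reading the parameters from a dual polynomial when the data are not recovered, a possibility identified in~\cite{lmw}.

Section~\ref{model} fixes the model, and Section~\ref{prior} discusses related work. The results are stated in Section~\ref{main} and proved in Section~\ref{proofs}. Section~\ref{conc} lists what remains open.

\section{Signal Models}\label{model}

Throughout, $j=\sqrt{-1}$, logarithms are natural, and $c,C,c_1,C_1,\dots$ are positive absolute constants, except that $c_k$ in~\eqref{signal} is an amplitude. For a matrix, $\|\cdot\|$ is the spectral norm.

\subsection{Signals and samples}

Fix integers $M\ge2$ and $N,K\ge1$, and a real $\Lambda>0$. Let $\Sig$ be the set of matrices $X\in\C^{M\times N}$ with entries
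\begin{equation}\label{signal}
X_{tn}=\sum_{k=1}^K c_k r_k^t e^{j2\pi f_kt}\phi_{nk},\qquad 0\le t<M,\quad 0\le n<N.
\end{equation}
Here $c_k\in\C$ may be zero, $f_k\in[0,1)$, $r_k\in[e^{-\Lambda},1]$, and the mode shape matrix $\Phi=(\phi_{nk})$ has unit columns. The case $N=1$ is the single measurement vector (SMV) setting, and $N>1$ is the multiple measurement vector (MMV) setting. The length scale of the problem is
\[
W\triangleq\sqrt{M/\Lambda}.
\]
Each entry belongs to the observed set $\Omega$ independently with probability $p$. We write $X_\Omega$ for the restriction of $X$ to $\Omega$.

\subsection{Regularizers}

A \emph{regularizer} is a continuous function $F:\C^{M\times N}\to\R$ with convex sublevel sets. Every finite convex function qualifies. It may depend on $M,N,K,\Lambda,p$, but not on $\Omega$ or on the signal. We say that $F$ \emph{recovers} $X^\star$ if $X^\star$ is the unique solution of
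\[
\min_X\ F(X)\quad\text{s.t.}\quad X_\Omega=X^\star_\Omega .
\]
Enlarging $\Omega$ preserves recovery, so its probability is nondecreasing in $p$. The optimal success probability and the optimal number of samples per channel are
\[
\pi^\star(p)\triangleq\sup_F\inf_{X^\star\in\Sig}\PP(F\text{ recovers }X^\star),\qquad
m^\star\triangleq M\inf\{p:\pi^\star(p)\ge1/2\}.
\]

\section{Prior Work}\label{prior}

\subsection{Recovery guarantees}

The closest result is~\cite[Corollary 4.1]{lmw}. It guarantees recovery by NNM from $C\mu_1K\max\{M,N\}\log^4(MN)$ random entries, where
\[
\mu_1\ge\max\Big\{\frac M{\mathcal L},\frac{\mu_2}{\sigma_{\min}^2(\Phi)}\Big\},\qquad
\mu_2\triangleq\frac NK\max_n\sum_k|\phi_{nk}|^2 .
\]
The quantity $\mathcal L$ depends on the damping and the frequency separation. It is at most $e^\Lambda/(2\Lambda)$ when some $r_k=e^{-\Lambda}$. The guarantee of Chen and Chi for Hankel NNM~\cite{chenchi} and the recent order-optimal bound for unstructured completion~\cite{yan} are likewise linear in a coherence parameter. For one mode with $r=e^{-\Lambda}$ and $1/M\le\Lambda\le1$, that parameter has order $M\Lambda$.

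With scaled Gaussian projections in place of samples, Hankel NNM needs only $O(K\log^2M)$ measurements~\cite{cai}. See~\cite{wu} for a recent nonconvex counterpart. Our barrier therefore depends on the fact that entries are sampled. Gillard and Usevich~\cite{gillard} study how damping and weights affect Hankel NNM in forecasting. Erd\'elyi, Musco, and Musco~\cite{emm} bound the leverage scores of exponential sums under Gaussian weights, which is close in spirit to our use of a Gaussian taper.

\subsection{Lower bounds}

Traonmilin, Gribonval, and Vaiter~\cite{tgv} ask for the best convex regularizer of a model and reduce this question to atomic norms~\cite{crpw}. Our Lemma~\ref{reduce} uses the same convex hull idea. Limitations of broad classes of convex penalties under Gaussian measurements appear in~\cite{ksj,cm}. For Fourier samples, Dirac combs give lower bounds of order $K\log M$ when one demands polynomially small failure probability~\cite{crt} or restricted isometry~\cite{blm}. Our logarithm is already needed for one fixed signal and constant success probability. We know of no earlier lower bound on the cost of damping that holds for all convex regularizers.

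We borrow three classical techniques: Riesz products~\cite{katz}, the contact set argument of Alexandrov, Bakelman, and Pucci~\cite{cc}, and the golfing scheme~\cite{gross}. We use the last in its Hankel form~\cite{chenchi}, with unequal batches as in~\cite{cp}.

\section{Main Results}\label{main}

\subsection{The optimal sample complexity}

\begin{Theorem}\label{lower}
There are absolute constants $c_1,C_1$ with the following property. Suppose that
\[
W/K\ge C_1,\qquad K\ge C_1\log\log(W/K),\qquad p\le c_1\frac KW\log\frac WK .
\]
Then every regularizer recovers some $X^\star\in\Sig$ with probability at most $1/10$. This signal can be taken to occupy one channel and to have a single damping ratio.
\end{Theorem}

The square root has a simple origin. After a diagonal change of coordinates, each damping ratio corresponds to a Gaussian bump of width $W$, and the convex hull of the modulated bumps contains every spike. Hence a bump that receives no sample can be replaced by a cheaper combination of spikes. The factor $K\log(W/K)$ requires a construction that still works when the bump receives many samples.

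To show that the bound is tight, define
\[
\Gamma=M\Lambda+K\log(2M),\qquad \sigma=\frac M{16\sqrt\Gamma},\qquad g_s=e^{-(s-M/4)^2/(2\sigma^2)} .
\]
Let $\HH(X)$ have entry $g_sg_{s'}X_{s+s',n}$ in row $s$ and column $(s',n)$, where $0\le s<\lceil M/2\rceil$ and $0\le s'\le\lfloor M/2\rfloor$. Minimizing $\|\HH(X)\|_*$ is a semidefinite program.

\begin{Theorem}\label{upper}
If $pM\ge C_2K\sqrt\Gamma\log(2MN)$, then $F(X)=\|\HH(X)\|_*$ recovers each fixed $X^\star\in\Sig$ with probability at least $9/10$.
\end{Theorem}

For fixed $\Lambda$, $K\le M^{1/2-\varepsilon}$, and large $M$, we have $\Gamma\le2M\Lambda$ and $M^{\varepsilon/2}\le W/K\le M$. The two theorems then give the following.

\begin{Corollary}
Fix $\Lambda>0$ and $0<\varepsilon<1/2$. For all sufficiently large $M$, if $C_1\log\log M\le K\le M^{1/2-\varepsilon}$ and $N\le M^{1/\varepsilon}$, then
\[
c\,\varepsilon\,K\sqrt{M\Lambda}\,\log M\ \le\ m^\star\ \le\ C\varepsilon^{-1}K\sqrt{M\Lambda}\,\log M .
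\]
\end{Corollary}

Throughout this range, polynomially fewer samples identify the signal.

\begin{Proposition}\label{ident}
If $pM\ge C_3K^2\log(2MN)$, then with probability at least $9/10$ no two distinct elements of $\Sig$ agree on $\Omega$.
\end{Proposition}

\subsection{Incoherent signals and typical signals}

The hard signal in Theorem~\ref{lower} need not satisfy the assumptions on $\Phi$ and on the separation that are used in~\cite{lmw}. Those assumptions do not remove the square root, however many channels there are.

\begin{Theorem}\label{incoh}
For all $M,N,K,\Lambda,p$ and every regularizer $F$, there is an $X^\star\in\Sig$ with
\[
\PP(F\text{ recovers }X^\star)\le3p\,(1+2W/K).
\]
It has $K$ frequencies spaced $1/K$ apart, equal damping ratios, equal nonzero amplitudes, and $\mu_2\le3/2$. If $N\ge K$, it also has $\sigma^2_{\min}(\Phi)\ge1/3$. In particular, $m^\star\ge\frac1{18}\min\{M,K\sqrt{M\Lambda}\}$.
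\end{Theorem}

So far the hard signal has depended on the regularizer. For norms in the SMV setting, it is enough to damp and modulate any signal at random.

\begin{Theorem}\label{typical}
Let $N=1$, let $F$ be any norm on the complex space $\C^M$, and let $x\in\C^M$ be nonzero. Draw $(\log r,f)$ uniformly from $[-\Lambda,0]\times[0,1)$, independently of $\Omega$. Then
\[
\PP\big(F\text{ recovers }(r^te^{j2\pi ft}x_t)_{t}\big)\le p+11\,(pW)^{2/3}.
\]
\end{Theorem}

If $x$ is a sum of $K$ undamped sinusoids, this random signal lies in $\Sig$. Its law does not depend on $F$, so the bound also covers norms drawn at random independently of the signal and of $\Omega$.

\subsection{An exact limit for one sinusoid}

For $a,b>0$ put
\[
\ell(a,b)=\frac{a^2-b^2}{2\log(a/b)},\qquad \ell(a,a)=a^2 .
\]
Let $\Pi(\lambda)=\PP(\ell(a,b)\le\lambda^2)$, where $a$ and $b$ are independent exponential variables of mean one. The function $\Pi$ increases continuously from $0$ to $1$.

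\begin{Theorem}\label{exact}
Let $K=N=1$, and fix $\Lambda,\lambda>0$. Then $\pi^\star(\lambda/W)\to\Pi(\lambda)$ as $M\to\infty$.
\end{Theorem}

Thus $m^\star=\Theta(\sqrt{M\Lambda})$ in this case, and the logarithm in Theorem~\ref{lower} cannot extend to $K=1$.

\section{Proofs}\label{proofs}

\subsection{Reduction to one atomic norm}

Call a compact set $\A$ \emph{admissible} if it is invariant under unimodular scalars and spans a nonzero coordinate subspace. On that subspace, let $\|\cdot\|_\A$ be the norm with unit ball $\operatorname{conv}\A$. Put
\[
\|Y\|_{\A,\Omega}=\min\{\|Y'\|_\A:Y'_\Omega=Y_\Omega\}.
\]

\begin{Lemma}\label{reduce}
For every admissible $\A$ and every regularizer $F$, some $Y\in\A$ satisfies
\[
\PP(F\text{ recovers }Y)\le p+\PP(\|Y\|_{\A,\Omega}\ge1).
\]
\end{Lemma}

\begin{proof}
Let $Y$ maximize $F$ on $\A$. Then $F\le F(Y)$ on $\operatorname{conv}\A$. Fix one coordinate of the span of $\A$. Suppose that it is unobserved and that $\|Y\|_{\A,\Omega}<1$. Take a feasible $Y'$ with $\|Y'\|_\A<1$ and perturb this coordinate slightly. This gives infinitely many feasible points in $\operatorname{conv}\A$, so $Y$ is not the unique minimizer.
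\end{proof}

Multiplying row $t$ by a positive weight $\omega_t$ commutes with sampling and maps regularizers to regularizers. Take
\[
\omega_t=e^{\Lambda t-t^2/(2W^2)},\qquad u_\tau(t)=e^{-(t-\tau)^2/(2W^2)}.
\]
Then $\omega_tr^t$ is a constant multiple of $u_\tau(t)$ with $\tau=W^2(\Lambda+\log r)$. In these \emph{weighted coordinates}, the permitted modes are exactly the multiples of $u_\tau(t)e^{j\theta t}$ with $\tau\in[0,M]$ and $\theta\in\R$.

\subsection{Proof for Theorem~\ref{lower}}

We first show that a bounded sequence of moderate energy nearly agrees, on a random set, with an average of unit sinusoids. For $\xi=(\theta,\alpha)\in[0,2\pi)^2$ write $\chi_t(\xi)=e^{j(\theta t+\alpha)}$. Unmarked integrals use normalized Lebesgue measure. For a measure $\rho$ put $\hat\rho(t)=\int\chi_t\,d\rho$.

\begin{Lemma}\label{riesz}
Let $I\subset\mathbb Z$ be finite, and let $(\delta_t)_{t\in I}$ be independent Bernoulli$(p)$ variables with $0<p\le1/2$. Suppose that $y\in\C^I$ satisfies
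\[
\|y\|_\infty\le1/2,\qquad \mathcal E\triangleq p\|y\|_2^2\le\tfrac1{36}\log(1/p).
\]
Then there is a probability measure $\rho$, depending on $(\delta_t)$, such that
\[
\E\big[\,|\hat\rho(s)-\delta_sy_s|\ \big|\ \delta_s\big]\le28p^{1/8}\qquad\text{for every }s\in I.
\]
\end{Lemma}

\begin{proof}
Put $h_t=2\re(\bar y_t\chi_t)$, so that $|h_t|\le2|y_t|\le1$. These functions are mutually orthogonal, with $\int h_t=0$, $\int h_t^2=2|y_t|^2$, and $\int h_t\chi_t=y_t$. Define
\[
R_t=\frac{1+\delta_th_t}{1+ph_t}\in[0,2],\qquad R=\prod_{t\in I}R_t .
\]
Since $R>0$ almost everywhere, we can let $\rho$ have density $R/\int R$.

We have $\E R_t(\xi)=1$ and $\E R_t(\xi)R_t(\xi')=1+b_t\ge0$, where
\[
b_t=p\,h_t(\xi)h_t(\xi')\cdot\frac{1-p}{(1+ph_t(\xi))(1+ph_t(\xi'))}.
\]
The fraction lies in $[1-3p,1+2p]$. Hence $|b_t|\le8p|y_t|^2$ and $|b_t-ph_t(\xi)h_t(\xi')|\le12p^2|y_t|^2$.

Fix $s$, and put $B=\sum_{t\ne s}b_t$ and $R'=\prod_{t\ne s}R_t$. The functions $h_t(\xi)h_t(\xi')$ are orthogonal, with squared norms $4|y_t|^4\le|y_t|^2$. Therefore
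\[
|B|\le8\mathcal E,\qquad \iint|B|\le\sqrt{p\mathcal E}+12p\mathcal E\le13\sqrt p\,e^{\mathcal E}.
\]
The covariance kernel of $R'$ is $\Sigma=\prod_{t\ne s}(1+b_t)-1$. It satisfies $\Sigma\le e^B-1\le|B|e^{8\mathcal E}$. Its integral is a variance and so is nonnegative. It follows that
\[
\iint|\Sigma|\le2\iint\Sigma_+\le26\sqrt p\,e^{9\mathcal E}\le26p^{1/4}.
\]
By Cauchy--Schwarz, $\E|\int(R'-1)G|\le6p^{1/8}\|G\|_\infty$ for every fixed bounded function $G$.

Condition on $\delta_s$, and take $G=R_s$ and $G=R_s\chi_s$. Because $|R_s-1-\delta_sh_s|\le2p$, both $|\int R-1|$ and $|\int R\chi_s-\delta_sy_s|$ have conditional mean at most $14p^{1/8}$. Finally, $|\hat\rho(s)-\int R\chi_s|\le|1-\int R|$.
\end{proof}

\emph{Step 1: parameters.} Put $\epsilon=1/200$ and $\eta=\epsilon/68$. Let
\[
k=\min\{K,\lfloor\log(W/K)\rfloor\},\qquad D=\lfloor K/k\rfloor,\qquad w=W/D,\qquad L=\log w.
\]
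For large $C_1$ we have $K/2\le kD\le K$ and $W/K\le w\le2kW/K\le(W/K)^2$. Thus we may assume that $w$ exceeds any absolute constant and that $20\eta^{-2}\log L\le k\le L$. Take $c_1=\eta^2/36$. By monotonicity it suffices to treat
\[
p=\frac{\eta^2kL}{18w}.
\]
Then $pw\le L^2$ and $p\le w^{-1/2}$.

We use only the first channel and the times divisible by $D$. Relabel these times as $I=\{0,\dots,\lceil M/D\rceil-1\}$. For $\tau,t\in I$, the bumps become $u_\tau(t)=e^{-(t-\tau)^2/(2w^2)}$. The indicator of $D\mathbb Z$ is a sum of $D$ sinusoids. So if $P$ is a sum of $k$ undamped sinusoids, then $u_\tau P$, extended by zero, represents an element of $\Sig$ with a single damping ratio.

\emph{Step 2: the atoms.} Put $v_\tau(t)=e^{-|t-\tau|/w}$. Then $\sum_tv_\tau\le3w$, $\sum_tu_\tau\le4w$, and $u_\tau\le e^2v_\tau^2$. Consider sums $P(t)=\sum_{a=1}^kd_ae^{j\theta_at}$ with $|d_a|\le1/k$. Let $\A$ consist of all $u_\tau P$ with $\tau\in I$ and
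\begin{equation}\label{flat}
\sum_tv_\tau|P|^2\le\frac wk,\qquad \sum_tv_\tau(|P|-\eta)_+\le\frac w{L^4}.
\end{equation}
A single term of modulus $1/k$ satisfies~\eqref{flat}. Averaging $u_\tau(t)e^{j\theta(t-\tau)}/k$ over $\theta$ gives $1/k$ times the unit spike at $\tau$. Hence $\A$ is admissible and $\|\cdot\|_\A\le k\|\cdot\|_1$.

If $P$ has the above form but is not required to satisfy~\eqref{flat}, then
\begin{equation}\label{gauge}
\|u_\tau P\|_\A\le1+\frac kw\sum_tv_\tau|P|^2+\frac{L^4}w\sum_tv_\tau(|P|-\eta)_+ ,
\end{equation}
because dividing $P$ by the right side restores~\eqref{flat}.

\emph{Step 3: a competitor.} Fix any $Y=u_\tau P\in\A$. Let $\widetilde P$ be $P$ with its modulus clipped at $\eta$. Partition $I$ into intervals $I_i$ with left endpoints $\tau_i=i\lceil w\rceil$. Put $\lambda_i=\epsilon v_\tau(\tau_i)$, so that $\sum_i\lambda_i\le3\epsilon$. Define
\[
y^i=\mathbf 1_{I_i}\frac{u_\tau\widetilde P}{\lambda_iu_{\tau_i}},\qquad\text{so that}\qquad \sum_i\lambda_iu_{\tau_i}y^i=u_\tau\widetilde P .
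\]
On $I_i$ we have $u_{\tau_i}\ge e^{-1/2}$ and $\lambda_i\ge\epsilon v_\tau/e$. Since $e^{7/2}<34$, this gives $|y^i|\le v_\tau|\widetilde P|/(2\eta)\le1/2$. By~\eqref{flat},
\[
p\|y^i\|_2^2\le\frac{pw}{4\eta^2k}=\frac L{72}\le\frac1{36}\log\frac1p .
\]
Apply Lemma~\ref{riesz} to $y^i$, with $\delta_t$ the indicator that $t$ is observed. Call the resulting measure $\rho_i$, and set $Y'=\sum_i\lambda_iu_{\tau_i}\hat\rho_i$. Then
\[
Y-Y'=u_\tau(P-\widetilde P)+\sum_i\lambda_iu_{\tau_i}(y^i-\hat\rho_i).
\]
By~\eqref{flat} and the lemma,
\begin{equation}\label{error}
k\,\E\sum_t\delta_t|Y_t-Y'_t|\le kp\Big(\frac{e^2w}{L^4}+3\epsilon\cdot4w\cdot28p^{1/8}\Big)=O(1/L).
\end{equation}

\emph{Step 4: its cost.} Given $\Omega$, draw $\xi_1,\dots,\xi_k$ independently from $\rho_i$. Put $P'(t)=k^{-1}\sum_a\chi_t(\xi_a)$, which has mean $\hat\rho_i(t)$. Computing the variance, and applying Hoeffding's inequality to the real and imaginary parts, we get
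\[
\E_\xi|P'(t)|^2\le\frac1k+|\hat\rho_i(t)|,\qquad
\E_\xi(|P'(t)|-\eta)_+\le|\hat\rho_i(t)|+8e^{-k\eta^2/4}.
\]
Also $\E|\hat\rho_i(t)|\le29p^{1/8}$ and $e^{-k\eta^2/4}\le L^{-5}$. Jensen's inequality and~\eqref{gauge} now give, for large $w$,
\[
\E\|u_{\tau_i}\hat\rho_i\|_\A\le1+3(1+29kp^{1/8})+3L^4(29p^{1/8}+8L^{-5})\le5 .
\]
Thus $\E\|Y'\|_\A\le15\epsilon$. Correct $Y'$ on $\Omega$ by spikes and use~\eqref{error}. This yields $\E\|Y\|_{\A,\Omega}\le0.075+O(1/L)$, uniformly over $Y\in\A$. Markov's inequality and Lemma~\ref{reduce} bound the recovery probability of some atom by $1/10$ once $C_1$ is large. \qed

\subsection{Proof for Theorem~\ref{upper}}

We use the matrix Bernstein inequality~\cite[Theorem 6.1.1]{tropp}. Let $S_e$ be independent centered $d_1\times d_2$ matrices with $\|S_e\|\le b$. If $\|\sum\E S_eS_e^H\|$ and $\|\sum\E S_e^HS_e\|$ are at most $v$, then
\[
\E\Big\|\sum S_e\Big\|\le\sqrt{2v\log(d_1+d_2)}+\tfrac b3\log(d_1+d_2).
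\]

Put $\kappa=10K/\sigma$ and $L=\log(2M^2N)$, and let $B\ge16$ be a large absolute constant. For suitable $C_2$, the hypothesis gives $4B\kappa L\le p\le1$. In particular $\max\{4,K\}\le\sigma\le M/16$.

We may assume $X^\star\ne0$. The matrix $\HH(X^\star)$ has rank at most $K$. Let $U,V$ hold its singular vectors, and let $T=\{UZ_1+Z_2V^H\}$ be its tangent space, with orthogonal projector $P_T$. For $e=(t,n)$, let $A_e$ be the image under $\HH$ of the $e$-th coordinate matrix, scaled to unit Frobenius norm. The $A_e$ are orthonormal, and each has at most one nonzero entry in any row or column.

\emph{Step 1: coherence.} We claim that for all $e$ and all $Z\in T$,
\begin{equation}\label{coh}
\|P_TA_e\|_F^2\le\kappa,\qquad \|P_TA_e\|_F\|A_e\|\le\frac\kappa{\sqrt K},\qquad
\sum_e|\langle Z,A_e\rangle|^2\|A_e\|^2\le\frac\kappa K\|Z\|_F^2 .
\end{equation}

Call $e$ interior if $M/16\le t\le15M/16$. The nonzero entries of $A_e$ are proportional to $\exp(-(s-t/2)^2/\sigma^2)$. For interior $e$, every integer $s$ with $|s-t/2|\le\sigma/4$ occurs, and there are at least $\sigma/4$ of them. Hence
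\begin{equation}\label{interior}
\|A_e\|^2\le5/\sigma,\qquad \|P_TA_e\|_F^2\le2K\|A_e\|^2\le\kappa .
\end{equation}

Every other $A_e$ is supported where both $s$ and $s'$ are at distance at least $3M/16$ from $M/4$. Call such indices remote. Let $y_s=\sum_{k\le K}d_kz_k^s$ with $e^{-\Lambda}\le|z_k|\le1$. By Newton's interpolation formula, $z^m$ agrees at $z_1,\dots,z_K$ with
\[
\sum_{0\le i<K}h_{m-i}(z_1,\dots,z_{i+1})\prod_{l=1}^i(z-z_l).
\]
Here $h_{m-i}$ is the complete homogeneous symmetric polynomial, which has $\binom mi$ terms. For $m\le M$, the moduli of the coefficients in $z$ sum to at most $(2M)^K$. Therefore $|y_{s_0+m}|\le(2M)^K\max_{0\le i<K}|y_{s_0+i}|$. The same argument applies to $m\mapsto e^{-\Lambda m}y_{s_0+K-1-m}$, whose poles also lie in the closed unit disk.

Choose the $K$ indices $s_0+i$ within $M/16$ of $M/4$. We obtain $|y_s|\le e^\Gamma\max_i|y_{s_0+i}|$ for $0\le s\le M/2$. Now $g_{s_0+i}\ge e^{-\Gamma/2}$, while $g_s\le e^{-9\Gamma/2}$ for remote $s$. Hence, for remote $s$,
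\[
|g_sy_s|\le e^{-3\Gamma}\|gy\|_2\le M^{-3}\|gy\|_2 .
\]
Every vector in the column space of $\HH(X^\star)$ has the form $gy$, as does each block of a vector in its row space. So a unit vector in either space has norm at most $M^{-2}$ on the remote indices. Writing $Z\in T$ as $UU^HZ+(I-UU^H)ZVV^H$, we conclude that
\[
\sum_{e\text{ not interior}}|\langle Z,A_e\rangle|^2\le4M^{-4}\|Z\|_F^2 .
\]
In particular $\|P_TA_e\|_F\le2M^{-2}$ for these $e$. Together with~\eqref{interior} and $\|A_e\|\le1$, this proves~\eqref{coh}.

\emph{Step 2: the certificate.} For independent Bernoulli$(q)$ variables $\delta_e$, put
\[
\D Z=\sum_e(1-\delta_e/q)\langle Z,A_e\rangle A_e,\qquad \beta(q)=\sqrt{2\kappa L/q}+\kappa L/q .
\]
For fixed $Z\in T$, the bounds~\eqref{coh} give
\[
\E\|P_T\D Z\|_F\le\sqrt{\kappa/q}\,\|Z\|_F,\qquad
\E\|\D Z\|\le\beta(q)\frac{\|Z\|_F}{\sqrt K},\qquad
\E\|P_T\D P_T\|\le\beta(q).
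\]
The first is a variance computation, and the other two are matrix Bernstein.

Let $J=\lceil L\rceil$. Take independent batches with rates $q_i=B\kappa\max\{1,2^{-i}L\}$ and operators $\D_i$, for $0\le i\le J$. Since $\sum q_i\le4B\kappa L\le p$, we may couple all batches inside $\Omega$. Set $\D_i=\D_0$ for $i>J$, and define $Z_0=UV^H$ and $Z_i=P_T\D_iZ_{i-1}$ for $i\ge1$.

For $i\le J$ we have $\E\|Z_i\|_F\le B^{-i/2}\sqrt K$ and $\beta(q_i)\le3\cdot2^i/\sqrt B$. Consequently
\[
\E\|P_T\D_0P_T\|\le\frac3{\sqrt B},\qquad
\E\sum_{i=1}^J\|\D_iZ_{i-1}\|\le\frac{12}{\sqrt B},\qquad
\frac{\E\|Z_J\|_F}{q_0}\le\frac1B .
\]
For large $B$, all three random quantities are at most $1/4$ with probability at least $9/10$. On this event $\|Z_i\|_F\le4^{J-i}\|Z_J\|_F$ for $i\ge J$. Since $\|\D_0\|\le1/q_0$, we get $\sum_{i>J}\|\D_iZ_{i-1}\|\le1/3$. The matrix
\[
Q=\sum_{i\ge1}(Z_{i-1}-\D_iZ_{i-1})
\]
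is orthogonal to every unobserved $A_e$. It satisfies $P_TQ=UV^H$ and $\|P_{T^\perp}Q\|\le7/12$.

Let $X\ne X^\star$ be feasible. Then $H=\HH(X-X^\star)$ is a nonzero combination of unobserved $A_e$. Thus $\langle Q,H\rangle=0$ and $\D_0H=H$, and the latter forces $H\notin T$. The subgradient inequality for the nuclear norm gives
\[
\|\HH(X)\|_*-\|\HH(X^\star)\|_*\ge\re\langle UV^H-Q,H\rangle+\|P_{T^\perp}H\|_*\ge\tfrac5{12}\|P_{T^\perp}H\|_*>0 .
\]
So $X^\star$ is the unique minimizer. \qed

\subsection{Proof for Proposition~\ref{ident}}

A nonzero column of the difference of two signals is a sum of at most $2K$ modes with nonzero poles. It cannot vanish at $2K$ consecutive times, so its support has at least $\lfloor M/(2K)\rfloor$ elements. Its entries are $M$ polynomials of degree at most $M$ in $4K$ complex parameters.

By~\cite{rbg}, $m$ polynomials of degree at most $d$ in $n$ variables have at most $\binom{md+n}n$ zero patterns. There are therefore at most $(M^2+1)^{4K}$ possible supports. The probability that $\Omega$ misses one of them in some channel is at most $N(M^2+1)^{4K}e^{-p\lfloor M/(2K)\rfloor}$. This is at most $1/10$ for large $C_3$. \qed

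\subsection{Proof for Theorem~\ref{incoh}}

\emph{Step 1: the atoms.} Work in weighted coordinates. For a sequence $y$ and $\gamma\in\C^N$, let $[y,\gamma]$ be the matrix with entry $y_t\gamma_n$ if $t\equiv n\pmod K$, and zero otherwise. Define
\begin{align*}
\mathcal G&=\Big\{\gamma:\ |\gamma_n|\ge1\text{ for all }n,\ \ \sum_n(|\gamma_n|-1)^2\le\tfrac1{25}\Big\},\\
\A&=\{[u_\tau e^{j\theta t},\gamma]:\ \tau\in[0,M],\ \theta\in\R,\ \gamma\in\mathcal G\}.
\end{align*}
The indicator of $t\equiv n$ equals $K^{-1}\sum_ke^{j2\pi k(t-n)/K}$. So each atom represents a signal with equispaced frequencies, equal amplitudes, one damping ratio, and $\phi_{nk}=\gamma_ne^{-j2\pi kn/K}/\|\gamma\|_2$. Since $1\le|\gamma_n|^2\le3/2$, we have $\mu_2\le3/2$. If $N\ge K$, Parseval's identity on each full group of $K$ consecutive channels gives $\sigma_{\min}^2(\Phi)\ge K\lfloor N/K\rfloor/(3N/2)\ge1/3$.

A polydisk is the convex hull of its torus. Hence $\operatorname{conv}\mathcal G=B_\infty+\frac15B_2$, where $B_\infty$ and $B_2$ are the unit balls of $\ell_\infty$ and $\ell_2$. Let $\nu$ be the norm with this unit ball. It is monotone in the moduli of the coordinates. It is differentiable away from zero, because its ball has a Euclidean summand.

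If $b(t)=\int e^{j\theta t}dm(\theta)$ for a measure $m$ of total variation $\|m\|$, then
\begin{equation}\label{wiener}
\|[u_{\tau}b,\gamma]\|_\A\le\|m\|\,\nu(\gamma)\qquad(\tau\in[0,M],\ \gamma\in\C^N).
\end{equation}
In particular $\A$ spans the coordinates with $t\equiv n$, so it is admissible.

\emph{Step 2: the tails of a bump.} Fix an atom $Y=[u_\tau e^{j\theta t},\gamma]$. The function
\[
\beta(s)=\frac{e^{-2|s|}-e^{-4}e^{-2|s+2|}}{1-e^{-8}}
\]
equals $e^{-2s}$ for $s\ge0$ and vanishes for $s\le-2$. Since $e^{-2|s|}$ is a characteristic function, $\beta$ is the Fourier transform of a measure of total variation at most $1/(1-e^{-4})$. Put
\[
h_\pm(t)=e^{-2}\,u_{\tau\pm2W}(t)\,\beta\big(\pm(t-\tau)/W-2\big).
\]
Then $h_\pm=u_\tau$ where $\pm(t-\tau)\ge2W$, and $h_\pm=0$ where $\pm(t-\tau)\le0$. Let $h=h_++h_-$, omitting a term if its center $\tau\pm2W$ lies outside $[0,M]$. Then $h(t)=u_\tau(t)$ at all times of the record with $|t-\tau|\ge2W$. As $2e^{-2}/(1-e^{-4})<0.28$, inequality~\eqref{wiener} gives $\|[he^{j\theta t},\gamma']\|_\A\le0.28\,\nu(\gamma')$ for every $\gamma'$.

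\emph{Step 3: a competitor.} Let $\alpha_n$ be the derivative of $\log\nu(\gamma)$ with respect to $\log|\gamma_n|$. Monotonicity gives $\alpha_n\ge0$, and homogeneity gives $\sum_n\alpha_n=1$. Let $J$ be the set of channels $n$ with no observed time $t\equiv n$ in $|t-\tau|<2W$. Let $\gamma_J$ be $\gamma$ with the other coordinates set to zero. The matrix
\[
Y'=[u_\tau e^{j\theta t},\gamma-\epsilon\gamma_J]+\epsilon[he^{j\theta t},\gamma_J]
\]
agrees with $Y$ on $\Omega$. As $\epsilon\downarrow0$,
\[
\|Y'\|_\A\le\nu(\gamma)\Big(1-\epsilon\sum_{n\in J}\alpha_n+0.28\,\epsilon+o(\epsilon)\Big).
\]
Since $\nu(\gamma)\le1$, we have $\|Y\|_{\A,\Omega}<1$ unless $\sum_{n\notin J}\alpha_n>2/3$. Each channel lies outside $J$ with probability at most $p(1+4W/K)$. By Markov's inequality, the exception has probability at most $\frac32p(1+4W/K)$. Lemma~\ref{reduce} completes the proof. \qed

\subsection{Proof for Theorem~\ref{typical}}

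For $s\in\C$ put $x^s=(e^{st}x_t)_t$ and $\psi(s)=\log F(x^s)$. This function is continuous and has period $2\pi j$. It is a supremum of logarithms of moduli of entire functions, so it is subharmonic. Let $t_-$ and $t_+$ be the first and last indices in the support of $x$. Then $\psi(s)-t_\pm\re s$ tends uniformly to a constant as $\re s\to\pm\infty$.

Fix $\kappa>0$. Call $s$ a \emph{contact point} if there is a $\tau\in\C$ with
\begin{equation}\label{contact}
\psi(s+\zeta)\le\psi(s)+\re(\tau\zeta)+\kappa|\zeta|^2/2\qquad\text{for all }\zeta\in\C.
\end{equation}

\begin{Lemma}\label{abp}
On the cylinder $\C/2\pi j\mathbb Z$, all points outside a set of area at most $2\pi M/\kappa$ are contact points.
\end{Lemma}

\begin{proof}
Mollify $\psi$ to obtain smooth periodic subharmonic functions $\psi_n$ that converge uniformly to $\psi$. For each $n$, $\nabla\psi_n\to(t_\pm,0)$ uniformly as $\re s\to\pm\infty$. Let $E_n$ be the closed set of contact points of $\psi_n$, and put $\Theta(s)=s-\nabla\psi_n(s)/\kappa$.

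For each $v\in\C$, the function $\psi_n(s)-\kappa|s-v|^2/2$ attains its maximum. A maximizer lies in $E_n$ and satisfies $\Theta(s)=v$. So $\Theta$ maps $E_n$ onto the cylinder. On $E_n$, the Jacobian matrix of $\Theta$ is positive semidefinite by~\eqref{contact}. Its trace is at most $2$ by subharmonicity, so its determinant lies in $[0,1]$.

Recall that $0\le t_\pm\le M-1$. For large $R$, the condition $|\re\Theta(s)|\le R$ therefore forces
\[
-R-\frac1{2\kappa}\le\re s\le R+\frac{M-1/2}\kappa .
\]
This band has area $4\pi R+2\pi M/\kappa$. By the area formula, $E_n$ occupies at least $4\pi R$ of it. Letting $R\to\infty$ shows that the complement of $E_n$ has area at most $2\pi M/\kappa$.

By Fatou's lemma, the same bound holds for the set of points that lie in only finitely many $E_n$. At any other point, the slopes $\tau_n$ in~\eqref{contact} are bounded, as one sees by taking $|\zeta|=1$. A convergent subsequence gives~\eqref{contact} for $\psi$.
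\end{proof}

Fix a contact point $s$ and a slope $\tau$ for it. Suppose that $F$ recovers $x^s$. By Hahn--Banach, there is a functional $q(y)=\sum_{t\in\Omega}q_ty_t$ with $|q|\le F$ and $q(x^s)=F(x^s)$. Put $m_t=q_tx^s_t/F(x^s)$. Then $\sum m_t=1$, and~\eqref{contact} gives
\[
\Big|\sum_{t\in\Omega}m_te^{\zeta(t-\tau)}\Big|\le e^{\kappa|\zeta|^2/2}.
\]
For $l\ge1$, Cauchy's estimate on the circle $|\zeta|^2=2l/\kappa$ yields
\[
\Big|\sum_{t\in\Omega}m_t(t-\tau)^{2l}\Big|\le(2l)!\Big(\frac{e\kappa}{2l}\Big)^l\le l!\,(e\kappa)^l .
\]
Let $S=\sum_{t\in\Omega}|t-\tau|^{-2}$. If $S<\infty$, expand the identity
\[
\sum_{t\in\Omega}m_t\prod_{t'\in\Omega}\Big(1-\frac{(t-\tau)^2}{(t'-\tau)^2}\Big)=0 .
\]
The coefficient of $(t-\tau)^{2l}$ in the product has modulus at most $S^l/l!$. Hence $1\le\sum_{l\ge1}(e\kappa S)^l$. So recovery requires $2e\kappa S\ge1$, whether or not $S$ is finite.

The slope $\tau$ does not depend on $\Omega$. By Markov's inequality, the last event has probability at most
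\[
p\sum_t\min\{1,2e\kappa|t-\tau|^{-2}\}\le p(1+4\sqrt{2e\kappa})\le p(1+10\sqrt\kappa).
\]
By Lemma~\ref{abp}, the random point $s=\log r+j2\pi f$ fails to be a contact point with probability at most $W^2/\kappa$. For $p>0$, add the two bounds and take $\sqrt\kappa=W(pW)^{-1/3}$. The case $p=0$ is trivial. \qed

\subsection{Proof for Theorem~\ref{exact}}

We use the Kearns--Saul inequality~\cite{ks,bk}: for $a,b>0$ and all real $z$,
\begin{equation}\label{kseq}
\frac{be^{-za}+ae^{zb}}{a+b}\le e^{\ell(a,b)z^2/2}.
\end{equation}
Substitution shows that equality holds at $z=2\log(b/a)/(a+b)$.

For $|\epsilon|<1/2$ put $w=\sqrt{1+2\epsilon}\,W$, and use the weights $\exp(\Lambda t-(t+\epsilon M)^2/(2w^2))$. The signals become the multiples of the atoms
\[
Y_t=e^{-(t-\tau)^2/(2w^2)}e^{j(\theta t+\alpha)},\qquad -\epsilon M\le\tau\le(1+\epsilon)M .
\]
These atoms form an admissible set $\A$ that spans $\C^M$. Given an atom, write $s_t=(t-\tau)/w$. Moving its center to $\tau+zw$ multiplies $Y_t$ by $e^{zs_t-z^2/2}$.

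\emph{Achievability.} Take $\epsilon<0$ and $F=\|\cdot\|_\A$, and fix an atom $Y$. Let $t_-<\tau<t_+$ be the nearest observed times on each side. Put $a=-s_{t_-}$ and $b=s_{t_+}$. Uniformly in $Y$, these times exist with probability tending to one, and $(a,b)$ converges in law to a pair of independent exponentials of rate $\lambda\sqrt{1+2\epsilon}$. Define
\[
q(Y')=\frac b{a+b}\frac{Y'_{t_-}}{Y_{t_-}}+\frac a{a+b}\frac{Y'_{t_+}}{Y_{t_+}} .
\]

Suppose that $\ell(a,b)<1$. By~\eqref{kseq}, $|q|\le1$ on $\A$, with strict inequality at atoms whose center is not $\tau$. A feasible $Y'$ with $F(Y')\le F(Y)\le1$ is a convex combination of atoms and has $q(Y')=1$. All these atoms must therefore have center $\tau$. So $Y'_t/Y_t$ is an average of unit sinusoids. The average equals $1$ on $\Omega$, and hence so does each of these sinusoids.

If the differences of the elements of $\Omega$ have greatest common divisor one, it follows that $Y'=Y$. This condition fails with probability at most $M^2(1-p)^{\lfloor M/2\rfloor}$, which tends to zero. Thus $\liminf\pi^\star(\lambda/W)\ge\Pi(\lambda\sqrt{1+2\epsilon})$. Let $\epsilon\uparrow0$.

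\emph{Converse.} Take $\epsilon>0$. By Lemma~\ref{reduce}, it suffices to bound $\PP(\|Y\|_{\A,\Omega}\ge1)$ along an arbitrary sequence of atoms, one for each $M$. Averaging over $\theta$ shows that $\|\cdot\|_\A\le\|\cdot\|_1$. If $\tau$ is at distance at least $\epsilon M/2$ from $[0,M]$, then $\|Y\|_1<1$ for large $M$. So we may assume that the center $\tau+zw$ is permitted whenever $|z|\le\epsilon M/(2w)$. This bound tends to infinity.

Let $\mathcal P$ be a Poisson process on $\R$ of rate $(1+2\epsilon)\lambda$. For large $M$, it meets $[s_t,s_t+1/w)$ with probability at least $p$. We can therefore couple all the sets $\Omega$ with $\mathcal P$ so that every $t\in\Omega$ has a point of $\mathcal P$ in this interval.

Suppose that $\|Y\|_{\A,\Omega}\ge1$ for infinitely many $M$. For each such $M$, Hahn--Banach gives a functional supported on $\Omega$ that equals $1$ at $Y$ and has modulus at most $1$ on $\A$. Multiply its coefficients by $Y_t$ and place them at the points $s_t$. The resulting complex measure $m$ satisfies
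\begin{equation}\label{subg}
\int dm=1,\qquad \Big|\int e^{(z+j\theta)s}dm(s)\Big|\le e^{z^2/2}
\end{equation}
for all real $\theta$ and all permitted $z$. Extracting a Fourier coefficient in $\theta$ gives $|m(\{s\})|\le e^{z^2/2-zs}$. Almost surely $\sum_{s\in\mathcal P}e^{-|s|}<\infty$. A diagonal subsequence and dominated convergence thus give a finite measure $m$ on $\mathcal P$ that satisfies~\eqref{subg} for all real $z$ and $\theta$.

The points of $\mathcal P$ are almost surely rationally independent. Kronecker's theorem and~\eqref{subg} with $z=0$ show that $m$ has total variation at most one. It is therefore a probability measure. Letting $z\to0$ with $\theta=0$ shows that its mean is zero.

Let $-a<0<b$ be the points of $\mathcal P$ adjacent to zero. Almost surely $a\ne b$. Outside $(-a,b)$, the function $e^{zs}$ lies above its secant through $-a$ and $b$. Integrating against $m$ gives
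\[
\frac{be^{-za}+ae^{zb}}{a+b}\le e^{z^2/2}\qquad\text{for all }z .
\]
The equality case of~\eqref{kseq} now forces $\ell(a,b)\le1$. By Fatou's lemma, $\limsup\pi^\star(\lambda/W)\le\Pi((1+2\epsilon)\lambda)$. Let $\epsilon\downarrow0$. \qed

\section{Conclusion}\label{conc}

For a fixed range of damping ratios and uniformly random noiseless samples, a change of convex regularizer can lower the linear dependence on $M\Lambda$ in~\cite{lmw} to a square root, and no further. We obtained the optimal order for $C_1\log\log M\le K\le M^{1/2-\varepsilon}$ with polynomially many channels, and the exact limit for one sinusoid in one channel. A logarithmic gap remains in the other cases with small $K$, and for the subclass with incoherent mode shapes. The taper in Theorem~\ref{upper} has an exponentially large dynamic range, and we make no claim about its behavior under noise. The optimal sample complexity under a stability requirement is not determined here.

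\begin{thebibliography}{99}
\bibitem{tang} G. Tang, B. N. Bhaskar, P. Shah, and B. Recht, ``Compressed sensing off the grid,'' \emph{IEEE Trans. Inf. Theory}, 2013.
\bibitem{lmw} S. Li, H. Mansour, and M. B. Wakin, ``Recovery analysis of damped spectrally sparse signals and its relation to MUSIC,'' arXiv:1806.03511.
\bibitem{chenchi} Y. Chen and Y. Chi, ``Robust spectral compressed sensing via structured matrix completion,'' \emph{IEEE Trans. Inf. Theory}, 2014.
\bibitem{yan} H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou, ``Achieving order-optimal matrix completion via nuclear norm minimization,'' arXiv:2612.05894.
\bibitem{cai} J.-F. Cai, X. Qu, W. Xu, and G.-B. Ye, ``Robust recovery of complex exponential signals from random Gaussian projections via low rank Hankel matrix reconstruction,'' arXiv:1503.02893.
\bibitem{wu} X. Wu, J.-F. Cai, Z. Xu, and Z. Yang, ``Lifted restricted isometry property and fast algorithm for spectral compressed sensing with near-rank-optimal sample complexity,'' arXiv:2610.18032.
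\bibitem{gillard} J. Gillard and K. Usevich, ``Structured low-rank matrix completion for forecasting in time series analysis,'' arXiv:1802.08242.
\bibitem{emm} T. Erd\'elyi, C. Musco, and C. Musco, ``Fourier sparse leverage scores and approximate kernel learning,'' arXiv:2006.07340.
\bibitem{tgv} Y. Traonmilin, R. Gribonval, and S. Vaiter, ``A theory of optimal convex regularization for low-dimensional recovery,'' arXiv:2112.03540.
\bibitem{crpw} V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, ``The convex geometry of linear inverse problems,'' \emph{Found. Comput. Math.}, 2012.
\bibitem{ksj} M. Kliesch, S. J. Szarek, and P. Jung, ``Simultaneous structures in convex signal recovery: revisiting the convex combination of norms,'' arXiv:1904.07893.
\bibitem{cm} M. Celentano and A. Montanari, ``Fundamental barriers to high-dimensional regression with convex penalties,'' arXiv:1903.10603.
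\bibitem{crt} E. J. Cand\`es, J. Romberg, and T. Tao, ``Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information,'' \emph{IEEE Trans. Inf. Theory}, 2006.
\bibitem{blm} A. S. Bandeira, M. E. Lewis, and D. G. Mixon, ``Discrete uncertainty principles and sparse signal processing,'' arXiv:1504.01014.
\bibitem{katz} Y. Katznelson, \emph{An Introduction to Harmonic Analysis}, 3rd ed., Cambridge University Press, 2004.
\bibitem{cc} L. A. Caffarelli and X. Cabr\'e, \emph{Fully Nonlinear Elliptic Equations}, American Mathematical Society, 1995.
\bibitem{gross} D. Gross, ``Recovering low-rank matrices from few coefficients in any basis,'' \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{cp} E. J. Cand\`es and Y. Plan, ``A probabilistic and RIPless theory of compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{tropp} J. A. Tropp, ``An introduction to matrix concentration inequalities,'' \emph{Found. Trends Mach. Learn.}, 2015.
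\bibitem{rbg} L. R\'onyai, L. Babai, and M. K. Ganapathy, ``On the number of zero-patterns of a sequence of polynomials,'' \emph{J. Amer. Math. Soc.}, 2001.
\bibitem{ks} M. Kearns and L. Saul, ``Large deviation methods for approximate probabilistic inference,'' in \emph{Proc. Uncertainty in Artificial Intelligence}, 1998.
\bibitem{bk} D. Berend and A. Kontorovich, ``On the concentration of the missing mass,'' \emph{Electron. Commun. Probab.}, 2013.
\end{thebibliography}

\end{document}
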